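# SELF-CALIBRATING REWARD TRANSFER GEOMETRY FROM IRL GRADIENT POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How well a reward learned by inverse reinforcement learning (IRL) transfers is controlled by the principal angles between the Potential Shaping Spaces of its source environments. These angles can be estimated from the spans of IRL gradients, but the Jacobian of the reward model distorts the spans, and the existing guarantee assumes that the distortion is small. We show that the gradients themselves suffice to undo it. For almost every pair of environments with at least three actions, the two polytopes traced by the gradients determine every principal angle exactly. They also determine the unknown Jacobian, up to relabeling and constant features. The calibration comes from the structural zero angles that subspace estimation discards. We develop **Structure-Calibrated Truncated SVD (SC-TSVD)**, a deterministic polynomial-time procedure that performs this calibration from unlabeled gradients near the vertices of the polytopes. Its error is linear in the gradient noise, with no additive Jacobian term. We establish the coverage it needs for random demonstrators and for Gaussian reward parameters.

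## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from demonstrations (Ng & Russell, 2000), often so that the reward can be reused under new dynamics. One environment identifies the reward only up to potential shaping (Ng et al., 1999; Cao et al., 2021). Two environments identify it up to a constant under a rank condition (Rolland et al., 2022). Schlaginhaufen & Kamgarpour (2024) made this quantitative through the second principal angle between the two Potential Shaping Spaces (PS Spaces). Villin et al. (2026) study how to choose environments when the reward features are known.

Anonymous (2026) proposed estimating the angles from two matrices of IRL gradients. Their method, DC-TSVD, recovers the span of each matrix, computes the angles between the spans, and deletes the zero angles forced by dimension counting. The spans are seen through the reward Jacobian, so the error bound contains a leakage term that persists without noise. A stability assumption keeps this term small. In their Table 1, at the larger sample size, the average observation error is 0.0008 while the total error remains 0.0170.

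A learner who knows the Jacobian can invert it. An observer who holds only the gradient matrices, as DC-TSVD does, faces a different question: *Do the gradients determine the distortion that an unknown reward model has applied to them?*

The key observation is that the gradients of one environment trace an affine copy of its occupancy polytope. Each facet corresponds to one state–action pair, but carries neither a label nor a scale. The intersection of the two gradient spaces tells us how to match the facets across environments, and conservation of probability then fixes their scales. Our contributions are as follows:

- We prove that the two gradient polytopes determine the transfer geometry and the Jacobian, however large the distortion. The required condition on the environments is explicit and generic.
- We develop SC-TSVD and prove an error bound that vanishes with the gradient noise. The procedure does not use the reward parameters, the demonstrators, the regularizer or the discount factor.
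- We prove coverage guarantees for two sampling schemes, one of which allows nonlinear reward models.

Recovering a linear map from the image of a *known* polytope is a classical problem (Frieze et al., 1996; Tatli & Erdogan, 2021). Here both the polytopes and the map are unknown, and one polytope is provably insufficient. Milli et al. (2019) reconstruct two-layer networks from chosen gradient queries, whereas our samples are passive and unlabeled. We borrow the idea of fitting vanishing polynomials and differentiating them at data points from generalized PCA (Vidal et al., 2005).

## 2 Problem Formulation and Transfer Geometry

**Regularized Inverse Reinforcement Learning.** Consider $S\ge2$ states, $A\ge3$ actions and a discount $\gamma\in(0,1)$. Set
$$D=SA,\qquad m=S(A-1),\qquad q=S(A-2).$$
We index state–action pairs by $i,j$, and let $(Ev)(s,a)=v(s)$. Environment $k\in\{0,1\}$ has a transition matrix $P^k\in\mathbb R^{D\times S}$ and an initial distribution $\nu_k$ of full support. Its occupancy measures form the polytope
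$$\mathcal M_k=\{\mu\ge0:(E-\gamma P^k)^\top\mu=(1-\gamma)\nu_k\}.$$
The vertices are the occupancy measures $\mu_k^\pi$ of deterministic policies (Puterman, 1994). Every $\mu\in\mathcal M_k$ has total mass one and gives each state mass at least
$$\rho:=(1-\gamma)\min_{k,s}\nu_k(s).$$

Let $h$ be a continuous, strictly convex policy regularizer with $|h|\le h_{\max}$, and let $\bar h(\mu)$ be its average under $\mu$. Write $\mu_k(r)$ for the maximizer of $\langle r,\mu\rangle-\bar h(\mu)$ on $\mathcal M_k$. For a reward model $r_\theta$ with Jacobian $J\in\mathbb R^{D\times d}$ and a demonstrated occupancy $\mu^{\mathcal B}$, the IRL gradient is
$$g^k=J^\top\big(\mu_k(r_\theta)-\mu^{\mathcal B}\big).\tag{1}$$

**Transfer Geometry.** The PS Space $\mathcal U_k=\operatorname{im}(E-\gamma P^k)$ has dimension $S$ and contains $\mathbf 1$. Let $0=\phi_1\le\dots\le\phi_S$ be the principal angles between $\mathcal U_0$ and $\mathcal U_1$. The transfer bound of Schlaginhaufen & Kamgarpour (2024) is proportional to $1/\sin^2(\phi_2/2)$.

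The angles between $\mathcal U_0^\perp$ and $\mathcal U_1^\perp$ consist of $q$ zeros followed by $\phi_1,\dots,\phi_S$ (Anonymous, 2026, Proposition 1). We call
$$\mathcal W=\mathcal U_0^\perp\cap\mathcal U_1^\perp$$
the **Structural Space**. If $\phi_2>0$, then $\dim\mathcal W=q+1$ and $\mathcal U_0^\perp+\mathcal U_1^\perp=\mathbf 1^\perp$.

**Gradient Sampling.** We consider two ways of varying (1).

- *Demonstrator sampling:* $r_\theta$ is any differentiable model, $\theta$ is fixed, and $\mu^{\mathcal B}$ varies in $\mathcal M_k$. We absorb the minus sign into $J$.
- *Parameter sampling:* $r_\theta=J\theta$ is linear, $\mu^{\mathcal B}$ is fixed, and $\theta$ varies.

**Assumption 1 (Reward Representation)** *The map $J^\top$ is injective on $\mathcal U_0^\perp+\mathcal U_1^\perp$.*

This follows from the expressivity assumption of Anonymous (2026). We do not use their stability assumption.

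## 3 Observable Polytope Geometry

This section concerns exact gradients. Proofs are given in Appendix A.

### 3.1 From Gradient Spaces to Gradient Polytopes

Under demonstrator sampling, the gradients range over a translate of the **Gradient Polytope**
$$\mathcal K_k=J^\top\mathcal M_k.$$
Under parameter sampling, their closed convex hull is such a translate. Indeed, Assumption 1 makes every reward available modulo $\mathcal U_k$, and large rewards drive $\mu_k(r)$ to any chosen vertex.

The direction space of $\mathcal K_k$ is the gradient space $\mathcal G_k=J^\top\mathcal U_k^\perp$ estimated by DC-TSVD. The dimension of $\mathcal G_0\cap\mathcal G_1=J^\top\mathcal W$ already reveals whether $\phi_2=0$, so we focus on $\phi_2>0$.

### 3.2 Calibration through the Structural Space

Call a vector *2-sparse* if it has at most two nonzero entries.

**Assumption 2 (Structural Separation)** *We have $\phi_2>0$, and $\mathcal U_0+\mathcal U_1=\mathcal W^\perp$ contains no nonzero 2-sparse vector.*

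The second requirement says that any two occupancy coordinates remain linearly independent on $\mathcal W$. It does not involve the reward model.

**Proposition 1 (Genericity)** *For every $S\ge2$, $A\ge3$ and $\gamma\in(0,1)$, Assumption 2 holds for Lebesgue-almost every $(P^0,P^1)$.*

**Theorem 1 (Self-Calibration)** *Let Assumptions 1 and 2 hold. Consider any other two environments with $S$ states, $A$ actions, any discount and full-support initial distributions, together with any $J'\in\mathbb R^{D\times d}$. Suppose that $J'^\top\mathcal M'_k$ is a translate of $J^\top\mathcal M_k$ for $k=0,1$. Then there is one permutation matrix $R$ such that*
$$\mathcal M'_k=R\mathcal M_k,\qquad \mathcal U'_k=R\,\mathcal U_k\qquad(k=0,1),$$
*and every column of $J'-RJ$ is constant. In particular, $\phi'_l=\phi_l$ for all $l$.*

**Remark 1 (What Is Recovered)** The competing model need not satisfy either assumption. The theorem recovers the PS Spaces but not the transition laws, since distinct laws can share a PS Space (Batra, 2026).

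## 4 Recovery Failure without Structural Calibration

Theorem 1 uses the boundaries of the polytopes, the second environment, and the separation condition. None of these can simply be dropped; see Appendix B for the proof.

**Proposition 2 (Three Obstructions)**

1. *Gradient spaces are insufficient. Take any two pairs of environments with positive second angles, and any $J$ satisfying Assumption 1 for the first pair. Some $J'$ gives the second pair the same gradient spaces.*
2. *One polytope is insufficient. Suppose that $P^0$ has positive entries. For every $c\in\mathcal U_0$ near $\mathbf 1$ with $\langle c,\mu\rangle=1$ on $\mathcal M_0$, some environment with PS Space $\operatorname{diag}(c)^{-1}\mathcal U_0$ has the same Gradient Polytope under $J'=\operatorname{diag}(c)^{-1}J$.*
3. *The condition $\phi_2>0$ is insufficient. For $S=2$, $A=3$ and any $0<\alpha_0<\alpha_1<\arctan(\gamma/\sqrt3)$, two models with invertible Jacobians have the same Gradient Polytopes up to translation, while their second angles are $\alpha_1-\alpha_0$ and $\alpha_1+\alpha_0$.*

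By the first statement, no improvement in subspace estimation alone can remove the leakage term.

## 5 Structure-Calibrated Recovery of Transfer Geometry

Each Gradient Polytope has $A^S$ vertices, so a sample of polynomial size misses most of them. We nevertheless recover all $D$ facets. Suppose that the columns of $G_k\in\mathbb R^{d\times n}$ satisfy
$$g_t^k=o_k+J^\top\mu_k^{\pi_t^k}+\epsilon_t^k,\qquad\|\epsilon_t^k\|_2\le\sigma.\tag{2}$$
The offsets $o_k$ and the deterministic policies $\pi_t^k$ are unknown, and the errors may be adversarial. Model (2) describes deterministic demonstrators. It also describes large reward parameters, with the effect of the regularizer included in $\epsilon_t^k$.

A **conflict** is a set $e=\{i,j\}$ of two distinct state–action pairs at the same state. There are $p=S\binom A2$ conflicts, and each product $\mu_i\mu_j$ vanishes at every vertex. A *quadratic* will mean a polynomial of degree at most two on the affine hull of $\mathcal M_k$. Let $\mathcal N(\pi_0)$ be the set of deterministic policies that differ from $\pi_0$ in at most two states.

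**Theorem 2 (Quadratics Vanishing on Deterministic Policies)** *In every environment, the $p$ conflict products are linearly independent. Let $\mathcal Q$ be their span. For every quadratic $f$ and every deterministic $\pi_0$,*
$$\min_{f_0\in\mathcal Q}\ \max_{\mu\in\mathcal M_k}|f(\mu)-f_0(\mu)|\ \le\ 5\rho^{-3}\max_{\pi\in\mathcal N(\pi_0)}|f(\mu_k^\pi)|.\tag{3}$$
*Hence $\mathcal Q$ consists of exactly the quadratics that vanish at all vertices.*

The proof is in Appendix C. Its normal form is the degree-two part of a standard basis construction for Stanley–Reisner rings (Stanley, 1996). What we need is the quantitative bound.

**Assumption 3 (Second-Order Coverage)** *There is $\tau>0$ such that, for both $k$ and every quadratic $f$,*
$$\frac1n\sum_{t=1}^n f\big(\mu_k^{\pi_t^k}\big)^2\ge\tau^2\max_\pi f(\mu_k^\pi)^2.$$

SC-TSVD has three stages. It first obtains $\mathcal Q$ from a truncated SVD of the quadratically lifted gradients, using the known nullity $p$. It then isolates the conflict products through their derivatives at the samples and factors them into facet normals. Finally, it matches and rescales the normals through $\mathcal G_0\cap\mathcal G_1$. Algorithm 1 in Appendix D gives the details. Its only inputs are $G_0,G_1,S,A$ and $\sigma$.

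Let $s_-\le s_+$ be the extreme singular values of $J^\top$ on $\mathbf 1^\perp$. Writing $\Pi$ for orthogonal projectors, let $\chi$ be the minimum of $\|\Pi_{\mathcal W}c\|_2$ over 2-sparse unit vectors $c$. Under our assumptions, the following number is finite:
$$K=\max\{D,\ \rho^{-1},\ s_+,\ s_-^{-1},\ (\sin\phi_2)^{-1},\ \chi^{-1},\ \tau^{-1}\}.$$

**Theorem 3 (Principal-Angle Recovery without Leakage)** *There is an absolute constant $C$ with the following property. Under model (2) and Assumptions 1–3, if $\sigma\le K^{-C}$, then SC-TSVD returns angles satisfying*
$$\max_l|\hat\phi_l-\phi_l|\le K^C\sigma.\tag{4}$$
*The procedure is deterministic and uses $\operatorname{poly}(D,d,n)$ arithmetic operations and spectral decompositions of polynomial size.*

The proof is in Appendix E. In (4), the Jacobian affects only the factor multiplying the noise, so recovery is exact when $\sigma=0$. It remains to establish coverage; see Appendix F for the proof.

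**Theorem 4 (Coverage under Random Sampling)** *Fix an environment and $\delta\in(0,1)$. In each case below, $n\ge8\omega^{-1}\log(D^2/\delta)$ independent samples satisfy the inequality in Assumption 3 with $\tau^2=\omega/2$, with probability at least $1-\delta$.*

*(a) Demonstrator sampling. The law $\lambda$ of the deterministic demonstrator satisfies $\lambda(\pi')\ge\alpha\lambda(\pi)$ whenever $\pi,\pi'$ differ in one state, where $\alpha\in(0,1]$. Here*
$$\omega=\frac{\alpha^2\rho^6}{25D^2}.$$

*(b) Parameter sampling. We draw $\theta_t=\beta\zeta_t$ with $\zeta_t\sim N(0,I_d)$ and $\beta>0$, and $\pi_t$ is the unregularized optimal policy for $J\zeta_t$. With $\kappa=s_+/s_-<\infty$ and an absolute constant $C'$,*
$$\omega=\rho^{12}D^{-C'\kappa^2/(1-\gamma)^2}.$$
*Moreover, with probability at least $1-\delta$, the exact regularized gradients satisfy (2) with*
$$\sigma=\frac{4\kappa h_{\max}nD}{(1-\gamma)\delta\beta}.$$

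Case (a) covers demonstrators who each draw their actions once, independently across states, from an expert with action probabilities at least $\alpha$. Its sample size is polynomial and does not depend on $J$. In case (b), the sample size is polynomial for fixed $\kappa$ and $\gamma$.

## 6 An Analytical Example

Assumption 2 can also be checked in structured environments. Suppose that each pair $(s,a)$ leads to a fixed *afterstate* $x(s,a)$, from which a stochastic matrix $W_k$ generates the next state. Form the bipartite multigraph with one edge from $s$ to $x(s,a)$ for each pair.

Every $u\in\mathcal U_0+\mathcal U_1$ has the form $u(s,a)=f(s)-f'(x(s,a))$. If the graph is 3-edge-connected and $u$ is 2-sparse, then the edges on which $u$ vanishes connect all vertices. Thus $f$ and $f'$ equal the same constant, and $u=0$.

Consider a square grid of side at least two with the four compass moves, where a move into a wall stays in place. The graph consists of two copies of the grid, joined by the blocked moves. Every cut has at least four edges:

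- A cut that splits both copies has at least two edges in each.
- A cut that splits exactly one copy contains the perimeter of a nonempty set of cells.
- A cut that splits neither copy contains all blocked moves.

Now take $W_0=I$ and any irreducible $W_1$, representing a dry and a slippery floor. Suppose that $(E-\gamma P^0)v_0=(E-\gamma P^1)v_1$. Connectedness implies that $v_0-v_1$ and $(I-W_1)v_0$ are constant. Averaging against the stationary law of $W_1$ shows that the latter constant is zero, so $v_0$ is constant. Hence $\phi_2>0$, and Assumption 2 holds for every such pair.

# APPENDIX

## A Proofs of the Results in Section 3

### A.1 Proof of Proposition 1

The space $\mathcal U_k$ is spanned by $\mathbf 1$ and the vectors $b_s^k=(E-\gamma P^k)e_s$ for $s<S$. These $2(S-1)$ vectors are affine coordinates for $(P^0,P^1)$, and they range over a set with nonempty interior.

Fix $i\ne j$, and consider the matrix with columns $\mathbf 1,e_i,e_j$ and all the $b_s^k$. It has $2S+1\le D$ columns, of which the first three are independent. Some maximal minor is therefore a nonzero polynomial in the $b_s^k$. Outside a null set, the matrix has full column rank for all $i\ne j$. This gives $\dim(\mathcal U_0+\mathcal U_1)=2S-1$, so $\phi_2>0$, and it excludes nonzero 2-sparse vectors from the sum. ∎

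### A.2 Proof of Theorem 1

The occupancy measure of the uniform policy has all coordinates at least $\rho/A$. Hence $\mathcal M_k$ has direction space $\mathcal U_k^\perp$. A policy that is positive on every pair except $i$ makes only the constraint $\mu_i\ge0$ tight. The facets of $\mathcal M_k$ are therefore the $D$ distinct sets $\{\mu_i=0\}$. The same statements hold for $\mathcal M'_k$.

Equality of the direction spaces gives $J'^\top(\mathcal U'_k)^\perp=\mathcal G_k$. The space $\mathcal G_0+\mathcal G_1$ has dimension $D-1$, and both $(\mathcal U'_k)^\perp$ lie in $\mathbf 1^\perp$. Consequently, $J'^\top$ maps $\mathbf 1^\perp$ bijectively onto $\mathcal G_0+\mathcal G_1$. There is thus an automorphism $T$ of $\mathbf 1^\perp$ with $J'^\top T=J^\top$ on that space.

For each $k$, the hypothesis gives an affine bijection $\mathcal M_k\to\mathcal M'_k$ whose linear part is the restriction of $T$. It maps facets to facets. Two nonconstant nonnegative affine functions that vanish on the same facet are positive multiples of each other. The bijection is therefore $\mu\mapsto R_k\mu$, where $R_k$ is a permutation matrix times a positive diagonal matrix.

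For $w\in\mathcal W$, we have $R_0w=Tw=R_1w$. Each row of $R_0-R_1$ is 2-sparse and orthogonal to $\mathcal W$. Assumption 2 gives $R_0=R_1=:R$.

Finally, $\langle R^\top\mathbf 1,\mu\rangle=1$ on both polytopes. Hence $R^\top\mathbf 1\in\mathcal U_0\cap\mathcal U_1=\mathbb R\mathbf 1$, and then $R^\top\mathbf 1=\mathbf 1$. Thus $R$ is a permutation matrix, and $\mathcal U'_k=R\,\mathcal U_k$. The identity $J'^\top R=J^\top$ on $\mathbf 1^\perp$ says that the columns of $J'-RJ$ are constant. ∎

## B Proof of Proposition 2

**Part 1.** For each pair of environments, extend a basis of its Structural Space to bases of its two complements. The union is a basis of $\mathbf 1^\perp$. Matching these bases gives an automorphism $T$ of $\mathbf 1^\perp$ with $T(\mathcal U'_k)^\perp=\mathcal U_k^\perp$. Set $T\mathbf 1=\mathbf 1$ and $J'^\top=J^\top T$.

**Part 2.** Write $(1-\gamma)c=(E-\gamma P^0)f$. Then $f$ is near $\mathbf 1$ and $\langle f,\nu_0\rangle=1$. Define
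$$E-\gamma P'=\operatorname{diag}(c)^{-1}(E-\gamma P^0)\operatorname{diag}(f),\qquad\nu'=\operatorname{diag}(f)\nu_0.$$
Multiplying the first identity by $\mathbf 1$ shows that $P'\mathbf 1=\mathbf 1$. By continuity, $P'$ and $\nu'$ are positive. The flow equations give $\mathcal M'=\operatorname{diag}(c)\mathcal M_0$, which proves the claim.

**Part 3.** Put
$$w=(1,-1,0,0,0,0)^\top,\qquad y=\tfrac12(1,1,1,-1,-1,-1)^\top,\qquad x_k=\frac{\sqrt3\tan\alpha_k}{2\gamma}<\frac12.$$
Let the first column of $P^k$ be $\frac12\mathbf 1+x_kw$. Then $\mathcal U_k=\operatorname{span}(\mathbf 1,y-\gamma x_kw)$. Since $\mathbf 1,y,w$ are orthogonal, $\phi_2=\alpha_1-\alpha_0$.

Replacing $x_1$ by $-x_1$ changes this angle to $\alpha_1+\alpha_0$. It also replaces $\mathcal M_1$ by $R\mathcal M_1$, where $R=I-ww^\top$ exchanges two actions. Take
$$J=I,\qquad J'=I+\frac{(y-\gamma x_0w)w^\top}{\gamma(x_0+x_1)}=R+\frac{(y+\gamma x_1w)w^\top}{\gamma(x_0+x_1)}.$$
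The columns of $J'-I$ lie in $\mathcal U_0$, and those of $J'-R$ lie in $R\,\mathcal U_1$. Hence $J'^\top\mathcal M_0$ and $J'^\top R\mathcal M_1$ are translates of $\mathcal M_0$ and $\mathcal M_1$. Lastly, $\det J'=(x_1-x_0)/(x_1+x_0)\ne0$. ∎

## C Proof of Theorem 2

Consider a policy that randomizes between the two members of one conflict and is deterministic elsewhere. Only the product of that conflict is nonzero at its occupancy measure. This proves linear independence.

Let $\mathcal I$ be the set of $m$ pairs unused by $\pi_0$. Because $I-\gamma P_{\pi_0}$ is invertible, $(\mu_i)_{i\in\mathcal I}$ are affine coordinates on the hull of $\mathcal M_k$. For $i\in\mathcal I$, let $i^*$ be the pair used by $\pi_0$ at the same state, and write
$$\mu_{i^*}=b+\sum_{j\in\mathcal I}b_j\mu_j.$$
Evaluation at $\pi_0$ gives $b>0$. Evaluation at the policy that switches from $i^*$ to $i$ then gives $b_i\ne0$.

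The relation $\mu_i\mu_{i^*}\in\mathcal Q$ therefore expresses $\mu_i^2$, modulo $\mathcal Q$, through square-free monomials. Products of distinct coordinates at one state already lie in $\mathcal Q$. For some $f_0\in\mathcal Q$, we obtain
$$f-f_0=c+\sum_{i\in\mathcal I}c_i\mu_i+\sum_{\{i,j\}}c_{ij}\mu_i\mu_j,$$
where the last sum runs over $i,j\in\mathcal I$ at different states.

Let $M$ be the maximum on the right of (3). At a vertex, $f_0$ vanishes and every nonzero coordinate is at least $\rho$. Evaluating at policies with zero, one and two switches gives, in turn,
$$|c|\le M,\qquad|c_i|\le2M/\rho,\qquad|c_{ij}|\le(2M+2M/\rho)/\rho^2\le4M/\rho^3.$$
On $\mathcal M_k$, we have $\sum\mu_i\le1$ and $\sum_{\{i,j\}}\mu_i\mu_j\le\frac12$. Thus $|f-f_0|\le5M/\rho^3$. ∎

## D Structure-Calibrated Truncated SVD Algorithm

Symmetric matrices carry the Frobenius norm. The *numerical nullity* of an operator is the dimension of its domain minus the number of its singular values exceeding $\sqrt\sigma$.

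**Algorithm 1 (SC-TSVD).** Perform steps 1–5 for each environment.

1. Center the columns of $G_k$ at their mean $\bar g$. Let $\hat U_k$ contain the $m$ leading left singular vectors, and put $\hat x_t=(1,\hat U_k^\top(g_t-\bar g))\in\mathbb R^{m+1}$.
2. Let $\hat{\mathcal Q}$ be the $p$-dimensional trailing right singular space of the operator $Q\mapsto n^{-1/2}(\hat x_t^\top Q\hat x_t)_{t\le n}$ on symmetric matrices.
3. For a set $R$ of samples, define $\hat N_R(Q)=(Q\hat x_t)_{t\in R}$ on $\hat{\mathcal Q}$. To *evaluate* a set $T$, start from $R=\emptyset$, scan $T$, and retain an index if it lowers the numerical nullity of $\hat N_R$. Denote the retained set by $R(T)$ and the final nullity by $v(T)$.
4. Start from $\mathcal F=\emptyset$ and repeat the following $p$ times. Set $T=\emptyset$. For $t=1,\dots,n$, add $t$ to $T$ if
$$v(T\cup\{t\})>\#\{F\in\mathcal F:T\cup\{t\}\subseteq F\}.$$
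Then add $T$ to $\mathcal F$.
5. For each $T\in\mathcal F$, take the last right singular vector of $\hat N_{R(T)}$, which is a symmetric matrix. From its extreme eigenpairs $(\lambda_\pm,u_\pm)$, form the two vectors $\sqrt{\lambda_+}\,u_+\pm\sqrt{-\lambda_-}\,u_-$. Delete their first coordinates, multiply by $\hat U_k$, and normalize. Among vectors that agree up to sign within $\sqrt\sigma$, keep one. This leaves $D$ normals.

Then combine the environments.

6. Let $\hat{\mathcal H}$ be the leading $(q+1)$-dimensional eigenspace of $\hat U_0\hat U_0^\top+\hat U_1\hat U_1^\top$. Rescale each normal so that its projection onto $\hat{\mathcal H}$ has length one. Match each normal of environment 0 with the signed normal of environment 1 whose projection is nearest. Store the matched normals as corresponding columns of $\hat B_0,\hat B_1\in\mathbb R^{d\times D}$.
7. Let $\hat z$ be the last right singular vector of the matrix obtained by stacking $\hat B_0$ above $\hat B_1$.
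8. Return the principal angles between the $S$-dimensional trailing right singular spaces of $\hat B_0\operatorname{diag}(\hat z)$ and $\hat B_1\operatorname{diag}(\hat z)$.

## E Proof of Theorem 3

Write $a\lesssim b$ if $a\le K^{c}b$ for an absolute constant $c$. We take $C$ large enough that each quantity below that is $\lesssim\sigma$ is at most $\sqrt\sigma$, and each quantity that is $\gtrsim1$ exceeds $4\sqrt\sigma$.

We use Weyl's inequality and two standard perturbation bounds (Wedin, 1972; Davis & Kahan, 1970). If the smallest nonzero singular value of a matrix is $s$, a perturbation of norm $\eta\le s/4$ moves its singular spaces, truncated at the original rank, by $O(\eta/s)$. The same bound holds for an eigenspace of a symmetric matrix that is separated from the remaining spectrum by $s$. Distances are measured between projectors, and orthonormal bases can be aligned to the same order.

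**Dual Vectors.** Define $a_i\in\mathcal G_0+\mathcal G_1$ by
$$\langle a_i,J^\top x\rangle=x_i\qquad(x\in\mathbf 1^\perp).$$
The matrix $L=[a_1,\dots,a_D]$ has kernel $\mathbb R\mathbf 1$ and nonzero singular values in $[1/K,K]$. Put $\Pi_k=\Pi_{\mathcal G_k}$ and $\mathcal H=\mathcal G_0\cap\mathcal G_1$. The vectors $\Pi_ka_i$ are the facet normals of $\mathcal K_k$. The matrix $\Pi_kL$ has kernel $\mathcal U_k$ and nonzero singular values in $[1/K,K]$.

For 2-sparse $c$, pairing $Lc$ with $J^\top\Pi_{\mathcal W}c\in\mathcal H$ gives
$$\|\Pi_kLc\|\ge\|\Pi_{\mathcal H}Lc\|\ge\|\Pi_{\mathcal W}c\|/K\ge\|c\|/K^2.\tag{5}$$
Thus the normals, and also their projections onto $\mathcal H$, have lengths $\gtrsim1$ and span lines at pairwise angles $\gtrsim1$.

**Step 1.** Fix an environment, and let $\bar\mu$ be the mean of the sampled vertices. Within its affine hull, $\mathcal M_k$ contains a ball of radius $\rho/A\ge K^{-2}$. Hence $J^\top(\mathcal M_k-\bar\mu)$ contains a ball of radius $K^{-3}$ in $\mathcal G_k$. All its points have norm at most $2K$.

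Apply Assumption 3 to the functions $\mu\mapsto\langle u,J^\top(\mu-\bar\mu)\rangle$ with unit $u\in\mathcal G_k$. It shows that the noiseless centered matrix, divided by $\sqrt n$, has $m$th singular value at least $K^{-4}$. Its perturbation has norm at most $2\sigma$. There is therefore an orthonormal basis $U_k$ of $\mathcal G_k$ with $\|\hat U_k-U_k\|\lesssim\sigma$. Set
$$x(\mu)=(1,U_k^\top J^\top(\mu-\bar\mu)),\qquad x_t=x(\mu^{\pi_t}),\qquad\ell_i=(\bar\mu_i,U_k^\top a_i).$$
Then $\|\hat x_t-x_t\|\lesssim\sigma$ and $\langle\ell_i,x(\mu)\rangle=\mu_i$.

**Step 2.** Identify a symmetric matrix $Q$ with the quadratic $f_Q(\mu)=x(\mu)^\top Qx(\mu)$. The conflict $e=\{i,j\}$ corresponds to $Q_e=(\ell_i\ell_j^\top+\ell_j\ell_i^\top)/2$.

Polarization at midpoints gives $|x^\top Qx'|\le3\max_{\mathcal M_k}|f_Q|$ for $x,x'\in x(\mathcal M_k)$. By the ball inclusion above, each standard basis vector of $\mathbb R^{m+1}$ is a linear combination of two such points with coefficients of size $\lesssim1$. Hence $\|Q\|_F\lesssim\max_{\mathcal M_k}|f_Q|$. Together with (3) and Assumption 3, this yields
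$$\operatorname{dist}(Q,\mathcal Q)\lesssim\Big(\frac1n\sum_t(x_t^\top Qx_t)^2\Big)^{1/2}.$$
The noiseless operator in step 2 therefore has kernel $\mathcal Q$ and nonzero singular values $\gtrsim1$. Its perturbation is $\lesssim\sigma$, so $\hat{\mathcal Q}$ is within $\lesssim\sigma$ of $\mathcal Q$.

**Step 3.** Let $T_e$ be the set of samples whose policies use neither member of $e$. Then $Q_ex_t=0$ for $t\in T_e$.

Suppose instead that $\pi_t$ uses $i\in e=\{i,j\}$, and let $\pi'$ switch it to $j$. For $Q=\sum_{e'}c_{e'}Q_{e'}$, only the term $e'=e$ contributes to the pairing
$$x(\mu^{\pi'})^\top Qx_t=\tfrac12c_e\,\mu_i^{\pi_t}\mu_j^{\pi'}.$$
Hence $|c_e|\lesssim\|Qx_t\|$. It follows that the noiseless operator $N_R$ on $\mathcal Q$ satisfies
$$\ker N_R=\operatorname{span}\{Q_e:R\subseteq T_e\},$$
and that its nonzero singular values are $\gtrsim1$, uniformly in $R$.

An evaluation retains at most $p\le K^2$ indices. After the bases of $\hat{\mathcal Q}$ and $\mathcal Q$ are aligned, every operator it examines is thus perturbed by $\lesssim\sigma$. All numerical nullities are exact. A discarded index does not change the kernel, so
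$$v(T)=\#\{e:T\subseteq T_e\}.$$

**Step 4.** We first show that $T_e\not\subseteq T_{e'}$ for $e\ne e'$. Choose $j\in e'\setminus e$. If $j$ is at the state of $e$, apply Assumption 3 to $\mu_j$. Otherwise, use $A\ge3$ to choose a pair $i\notin e$ at the state of $e$, and apply it to $\mu_i\mu_j$. In both cases, some sample uses $j$ and avoids $e$.

Inductively, the test in step 4 accepts $t$ exactly when $T\cup\{t\}\subseteq T_e$ for some conflict not yet found. The final $T$ lies in such a set $T_e$. Every member of $T_e$ was accepted when scanned, so $T=T_e$. The $p$ rounds therefore find all the sets $T_e$, without error. Moreover, $\ker N_{R(T_e)}=\mathbb RQ_e$.

**Step 5.** The computed matrix is within $\lesssim\sigma$ of $\pm Q_e/\|Q_e\|_F$. If $u,u'$ are the unit vectors along $\ell_i,\ell_j$, then $Q_e$ is proportional to
$$(u+u')(u+u')^\top-(u-u')(u-u')^\top.$$
The vectors $u\pm u'$ are orthogonal, and their lengths are $\gtrsim1$ by (5). The two extreme eigenvalues are therefore separated by $\gtrsim1$ from the others, and the formula in step 5 recovers the lines through $\ell_i$ and $\ell_j$ to accuracy $\lesssim\sigma$. By (5), removing duplicates leaves exactly one vector within $\lesssim\sigma$ of $\pm\Pi_ka_i/\|\Pi_ka_i\|$ for each $i$.

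**Step 6.** For $x\in\mathcal U_0^\perp$,
$$\operatorname{dist}(J^\top x,\mathcal G_1)\ge K^{-1}\sin\phi_2\operatorname{dist}(x,\mathcal W)\ge K^{-3}\operatorname{dist}(J^\top x,\mathcal H).$$
Every nonzero principal angle $\psi$ between $\mathcal G_0$ and $\mathcal G_1$ thus has $\sin\psi\ge K^{-3}$. On $\mathcal G_0+\mathcal G_1$, the operator $\Pi_0+\Pi_1$ has eigenvalue $2$ on $\mathcal H$, and its other eigenvalues are of the form $1\pm\cos\psi$. These are separated by $\gtrsim1$ from both $0$ and $2$. Hence $\hat{\mathcal H}$ is within $\lesssim\sigma$ of $\mathcal H$.

The projection $\Pi_{\mathcal H}\Pi_ka_i=\Pi_{\mathcal H}a_i$ does not depend on $k$, so (5) shows that the matching is correct. Up to one common permutation of the columns,
$$\|\hat B_k-\Pi_kL\operatorname{diag}(b)\|\lesssim\sigma,\qquad|b_i|=\|\Pi_{\mathcal H}a_i\|^{-1}\in[K^{-1},K^2].$$

**Steps 7 and 8.** By the spectral bound on $\Pi_0+\Pi_1$, the noiseless stacked matrix has nonzero singular values $\gtrsim1$. Its kernel is spanned by $(1/b_i)_i$. Consequently,
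$$\|\hat B_k\operatorname{diag}(\hat z)-c\,\Pi_kL\|\lesssim\sigma$$
for a scalar $c$ with $|c|\gtrsim1$. The trailing singular spaces are within $\lesssim\sigma$ of $\mathcal U_0$ and $\mathcal U_1$, up to the common permutation.

The cosines and sines of the principal angles are singular values of $\Pi_{\mathcal U_0}\Pi_{\mathcal U_1}$ and $(I-\Pi_{\mathcal U_0})\Pi_{\mathcal U_1}$. Weyl's inequality bounds the errors in both by $\lesssim\sigma$, which proves (4). Step 4 makes $pn$ evaluations of at most $n$ decompositions each, which gives the running time. ∎

## F Proof of Theorem 4

Write $f(\pi)=f(\mu^\pi)$. It suffices to prove that every quadratic satisfies
$$\mathbb Ef(\pi)^2\ge\omega\max_\pi f(\pi)^2.\tag{6}$$
Indeed, the quadratics restricted to the vertices form a space of dimension $N\le D^2$. Let $\Psi(\pi)$ list the values of a basis that is orthonormal under the sampling law. Then $\mathbb E\Psi\Psi^\top=I$, and (6) gives $\|\Psi(\pi)\|^2\le1/\omega$. By the matrix Chernoff bound (Tropp, 2012), the average of $n$ independent copies of $\Psi\Psi^\top$ has an eigenvalue below $1/2$ with probability at most $Ne^{-n\omega/8}\le\delta$.

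Normalize $\max_\pi|f(\pi)|=1$. By (3), every deterministic $\pi_0$ satisfies
$$\sum_{\pi\in\mathcal N(\pi_0)}f(\pi)^2\ge\rho^6/25.\tag{7}$$

**Part (a).** Average (7) over $\pi_0\sim\lambda$. The neighborhood relation is symmetric, and $\lambda(\mathcal N(\pi))\le D^2\alpha^{-2}\lambda(\pi)$. This proves (6).

**Part (b).** Positive rescaling and constant shifts do not change the optimal policy $\pi(r)$. We may therefore divide $J\zeta$ by $s_-$ and replace its component along $\mathbf 1$ by an independent standard Gaussian. This gives $r\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa^2I$.

Let $v^*$ be the optimal value, and let $\Delta=(E-\gamma P)v^*-r\ge0$ be the vector of action gaps. If an optimal policy avoids $i$, then $v^*$ is also the optimal value after $i$ is deleted. In that case $\Delta_i=b_i-r_i$, where $b_i$ depends only on the other rewards. The conditional variance of $r_i$ is at least one. A union bound gives
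$$\Pr(\Delta_i\le x\text{ for some unused pair }i)\le Dx.\tag{8}$$

Take $x=1/(4D)$ and $B=2\kappa\sqrt{2\log(8D)}/(1-\gamma)$. Since $\Delta_i\le2\|r\|_\infty/(1-\gamma)$, the Gaussian tail bound and (8) show that all unused gaps lie in $[x,B]$ with probability at least $1/2$.

On this event, let $\pi\in\mathcal N(\pi(r))$. At each state where $\pi$ switches from $i^*$ to $i$, add $\Delta_ie_i-xe_{i^*}$ to $r$. The optimal value is unchanged, and $\pi$ becomes optimal with all unused gaps at least $x$. Rounding the shift to multiples of $(1-\gamma)x/4$ changes the optimal action values by at most $x/4$, so $\pi$ remains the unique optimum.

Let $\mathcal Z$ consist of all vectors on this grid with at most four nonzero entries, each of magnitude at most $B+1$. We have shown that, on the event,
$$\mathcal N(\pi(r))\subseteq\{\pi(r+z):z\in\mathcal Z\}.$$
The likelihood ratio of $r+z$ with respect to $r$ has second moment $e^{z^\top\Sigma^{-1}z}\le e^{4(B+1)^2}$. Using (7), the Cauchy–Schwarz inequality and $f^4\le f^2$, we obtain
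$$\frac{\rho^6}{50}\le\sum_{z\in\mathcal Z}\mathbb Ef(\pi(r+z))^2\le|\mathcal Z|\,e^{2(B+1)^2}\big(\mathbb Ef(\pi(r))^2\big)^{1/2}.$$
Both $|\mathcal Z|$ and the exponential are at most $D^{O(\kappa^2/(1-\gamma)^2)}$. This proves (6).

Finally, return to the original scale. By (8), with probability at least $1-\delta$, all $n$ rewards $J\zeta_t$ have unused gaps at least $x'=s_-\delta/(nD)$. Fix $t$ and let $\mu=\mu_k(\beta J\zeta_t)$. Comparing its objective value with that of $\mu^{\pi_t}$ gives $\beta\langle\Delta,\mu\rangle\le2h_{\max}$. The mass $M$ that $\mu$ places on unused pairs is therefore at most $2h_{\max}/(\beta x')$.

Subtracting the two flow equations and inverting $(I-\gamma P_{\pi_t})^\top$ shows that the remaining coordinates of $\mu-\mu^{\pi_t}$ have $\ell_1$ norm at most $(1+\gamma)M/(1-\gamma)$. Hence
$$\|J^\top(\mu-\mu^{\pi_t})\|_2\le\frac{2s_+M}{1-\gamma}\le\frac{4\kappa h_{\max}nD}{(1-\gamma)\delta\beta}.\qquad∎$$

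## G Limitations and Future Work

SC-TSVD asks more of the data than DC-TSVD does. It needs samples near vertices and coverage of quadratics, whereas subspace estimation needs only a spanning sample. For gradients spread through the interior of the polytopes, Theorem 1 gives identifiability from the full support, but we have no efficient algorithm. The exponent in Theorem 3 has not been optimized, and we report no numerical experiments.

The results do not cover two actions, for which Assumption 2 cannot hold, or the higher angles when $\phi_2=0$. Structured environments may also violate the separation condition. In particular, we make no claim for the WindyGridWorld pairs of Anonymous (2026), where the condition depends on how wind and walls interact. Describing the full set of compatible spectra in these cases remains open.
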